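\documentclass[pre,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}
\title{Maximum Power of Delayed Feedback Control on an Overdamped Particle:\\ The Line versus the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the power of an information engine survives a long feedback delay $\tau$. The engine is an overdamped particle with diffusion constant $D$, one Cartesian coordinate of which is measured continuously with white noise of strength $R$. The controller may apply smooth potentials of arbitrary shape and steepness, and the power is averaged over a long operation. In two or more dimensions, the supremum of the power equals $k_{\rm B}T\sqrt{2D/27R}$ for every $\tau$, including $\tau=0$. The delay therefore costs nothing, and the supremum is approached by protocols that consult the measurement record only once. In one dimension, the supremum is the same at $\tau=0$, but it decays as $(3k_{\rm B}T/2\tau)\ln(\tau\sqrt{D/R})$ for $\tau\to\infty$. The first result uses an unmeasured coordinate as a reversible register, whose cost is included in the work. The second comes from the ordering of diffusion paths on a line.
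\end{abstract}

\maketitle

\section{Introduction}

A controller that measures a small system can extract work from a single heat bath. Sagawa and Ueda~\cite{SU} showed that the work extracted in a cycle obeys
\begin{equation}
\langle W_{\rm ext}\rangle\le k_{\rm B}T\langle I_{\rm c}\rangle ,
\label{SU}
\end{equation}
where $I_{\rm c}$ is the information accumulated by the measurements. A distinctive feature of their theory is that it covers non-Markovian measurements, whose outcomes depend on the past of the system. Their example of continuous measurement is an overdamped particle whose position is read through white noise.

The simplest non-Markovian version of this example is a detector that delivers each reading after a time $\tau$. The rate at which $I_{\rm c}$ accumulates does not depend on when the readings are delivered, so inequality~(\ref{SU}) values old information as highly as fresh information. We ask whether an engine can do the same. If the controller may use any potential, how much power does the delay cost?

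Earlier work suggests that the cost is high. Second laws adapted to delayed feedback have been derived in Refs.~\cite{Ito,MR,RMT,Kwon}, and the output of solvable engines degrades at long delay~\cite{Kiran}. For a linear system, Sandberg \textit{et al.}~\cite{Sandberg} showed that observing first and acting later forfeits work in proportion to the waiting time. These studies give general inequalities or treat specified potentials. Without delay, harmonic engines have been optimized in Refs.~\cite{Bauer,Sandberg,Taghvaei}. In particular, Taghvaei \textit{et al.}~\cite{Taghvaei} found the power of a harmonic trap steered by a Kalman filter. Maximizing their formula over the stiffness gives
\begin{equation}
\mathcal P_*:=k_{\rm B}T\sqrt{\frac{2D}{27R}},
\end{equation}
where $D$ is the diffusion constant and $R$ is the strength of the measurement noise. We know of no earlier determination of the optimum over all potentials for this detector with delay.

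Let $\mathcal P_d(\tau)$ be the supremum of the long-time power for an overdamped particle in $\mathbb R^d$ of which one coordinate is measured. The supremum runs over the potentials specified in Sec.~II~A, with no common limit on their steepness. We prove the following two results.

\textit{Theorem 1.} For every $d\ge2$ and every $\tau\ge0$,
\begin{equation}
\mathcal P_d(\tau)=\mathcal P_1(0)=\mathcal P_* .
\label{main1}
\end{equation}

\textit{Theorem 2.} Let $\bar\tau:=\tau\sqrt{D/R}$. There is a numerical constant $C$ such that, for all sufficiently large $\bar\tau$,
\begin{equation}
-3\ln\ln\bar\tau-C\le\frac{\tau\mathcal P_1(\tau)}{k_{\rm B}T}-\frac32\ln\bar\tau\le\frac12\ln\ln\bar\tau+C .
\label{main2}
\end{equation}

Thus one additional coordinate, which is never measured and is of no use at zero delay, removes the effect of any delay. It serves as a reversible memory, in the spirit of Bennett~\cite{Bennett} and of Mandal and Jarzynski~\cite{MJ}. A transmission line acts as a memory tape in Ref.~\cite{Sandberg}, and other benefits of transverse or hidden degrees of freedom are reported in Refs.~\cite{HigherD,Muruga}. The new step is a way of coupling the memory to the thermal motion such that all dependence on the record becomes one shift of the memory. This shift can be postponed without loss.

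The plan of the paper is the following.

Section~II defines the model and collects the tools that we take from stochastic thermodynamics and diffusion theory.

Section~III treats $\tau=0$, which is the benchmark for both theorems.

Section~IV proves Theorem~1, first for a particle coupled to an ideal register and then for a particle in a smooth potential.

Section~V proves Theorem~2, by an information bound for ordered paths and a matching engine of the Szilard type.

Section~VI discusses the scope of the results, and Appendix~A derives the entropy balance.

\section{Stochastic Thermodynamics with Delayed Feedback}

In this section, we state the optimization problem and prepare two tools, one for upper bounds and one for constructions.

\subsection{Dynamics and Measurement}

We measure energy in units of $k_{\rm B}T$, time in units of $\sqrt{R/D}$, and length in units of $(RD)^{1/4}$. Let $x\in\mathbb R^d$ be the position, $z$ its first coordinate, and $Y$ the time integral of the measurement outcome. They obey
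\begin{equation}
dx=b\,dt+\sqrt2\,dB,\qquad dY=z\,dt+dB',
\label{model}
\end{equation}
where $b:=-\nabla U(x,t)$, and $B$ and $B'$ are independent standard Brownian motions. The particle starts in equilibrium in $U_*(x):=|x|^2/2$. The potential is reset to $U_*$ at the final time $t_{\rm f}$.

A protocol is \textit{admissible with delay} $\tau$ if $U(\cdot,t)$ depends measurably on $t$ and on the record up to time $t-\tau$, is $C^2$ in $x$, and satisfies
\begin{equation}
\|{\rm Hess}\,U\|\le C,\qquad|\nabla U(0,t)|\le C\bigl(1+\sup_{s\le t}|Y(s)|\bigr)
\end{equation}
for some constant $C$ that may depend on the protocol. Equation~(\ref{model}) then has a unique weak solution, with finite moments of all orders~\cite{KS}.

The absorbed heat and the extracted work are
\begin{align}
\langle Q\rangle&:=-\int_0^{t_{\rm f}}\langle|b|^2+\nabla\cdot b\rangle dt,\label{heat}\\
\langle W_{\rm ext}\rangle&:=\langle Q\rangle+\langle U_*(x(0))-U_*(x(t_{\rm f}))\rangle .
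\end{align}
If $U$ is piecewise smooth in time, It\^o's formula gives $\langle W_{\rm ext}\rangle=-\langle W\rangle$. Here $W$ is the usual work on the particle, namely $\int\partial_tU\,dt$ plus the jumps of $U$. As in inequality~(\ref{SU}), the cost of running the external controller is not counted. We define
\begin{equation}
\mathcal P_d(\tau):=\limsup_{t_{\rm f}\to\infty}\frac1{t_{\rm f}}\sup\langle W_{\rm ext}\rangle ,
\end{equation}
where the supremum is over protocols admissible with delay $\tau$. This function is nonincreasing in $\tau$.

With $\hat z(t)$ the conditional mean of $z(t)$ given the record up to $t$, the continuous-time form of the accumulated information is~\cite{KZZ}
\begin{equation}
\langle I_{\rm c}\rangle=\frac12\int_0^{t_{\rm f}}\langle(z-\hat z)^2\rangle dt .
\label{Ic}
\end{equation}

\subsection{Entropy Balance}

We write $h$ for differential entropy. For every admissible protocol there is a process $v$, called the current velocity, with $\Sigma:=\int\langle|v|^2\rangle dt<\infty$ and
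\begin{gather}
dx=v\,dt+(dB+d\bar B)/\sqrt2,\label{sym}\\
\langle f\cdot(v-b)\rangle=\langle\nabla\cdot f\rangle\quad\text{for a.e. }t,\label{dual}\\
\langle Q\rangle=\langle I_{\rm c}\rangle+h(x(t_{\rm f})|Y)-h(x(0))-\Sigma .\label{balance}
\end{gather}
Here $\bar B$ is a standard Brownian motion in reversed time. The vector field $f$ may depend on the record up to $t$; it is $C^1$ in $x$ with bounded derivative, and $f(0)$ is square integrable.

For a predetermined protocol, the same statements hold with the detector ignored, that is, without $I_{\rm c}$ and without conditioning on $Y$. In that version the initial distribution may be any one with finite entropy and variance.

The balance~(\ref{balance}) was obtained in Ref.~\cite{Taghvaei} from the filtering equation. Appendix~A derives all three relations under our assumptions.

Since the equilibrium distribution minimizes the free energy, we also have
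\begin{equation}
\langle W_{\rm ext}\rangle\le\langle Q\rangle-h(x(t_{\rm f})|Y)+h(x(0)).
\label{gibbs}
\end{equation}

\subsection{Control along a Prescribed Distribution}

We construct protocols by prescribing the distribution, as in Ref.~\cite{Aurell}. Let $\rho_t$ be a smooth family of positive probability densities on a flat torus, constant in time near both ends of a time interval. Let $\phi$ be the smooth solution with zero mean of
\begin{equation}
\partial_t\rho+\nabla\cdot(\rho\nabla\phi)=0,
\end{equation}
and apply the periodic potential $U=-\ln\rho-\phi$. At both ends it equals $-\ln\rho$. A particle whose position modulo the periods starts with density $\rho_0$ has density $\rho_t$ at time $t$, and its current velocity is $v=\nabla\phi$. We call
\begin{equation}
A:=\iint\rho|v|^2dx\,dt
\end{equation}
the action. By orthogonal projection onto gradients, $A\le\iint\rho|u|^2$ for any field $u$ with $\partial_t\rho+\nabla\cdot(\rho u)=0$. We use the same construction on the line for Gaussians and for finite mixtures of translated Gaussians of equal width. There $v$ is explicit and $U''$ is bounded.

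The reversed process obeys $dx=(v-\nabla\ln\rho)dt+\sqrt2\,d\bar B$~\cite{HP}, where integrals against $\bar B$ are backward It\^o integrals. The first law gives $W=-\int\partial_t\ln\rho\,dt+\int v\circ dx$. We insert $-\partial_t\ln\rho=\nabla\cdot v+v\cdot\nabla\ln\rho$ and convert the Stratonovich integral to a backward one. This gives
\begin{equation}
W=\int|v|^2dt+\sqrt2\int v\cdot d\bar B .
\label{W}
\end{equation}
Averaging the forward and backward It\^o formulas for a smooth function $\chi(x,t)$ gives the Lyons--Zheng decomposition~\cite{LZ}
\begin{equation}
d\chi=(\partial_t\chi+v\cdot\nabla\chi)dt+\nabla\chi\cdot(dB+d\bar B)/\sqrt2 .
\label{LZ}
\end{equation}

Our protocols will contain two small lengths, $\varepsilon$ and $\delta$. We call the actual distribution \textit{dominated} if it is at most $C\rho_0$, with $C$ independent of $\varepsilon$ and $\delta$. The path distribution is then at most $C$ times the prescribed one, so domination persists. Equations~(\ref{W}) and (\ref{LZ}) yield
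\begin{gather}
\langle|W|\rangle\le C(A+\sqrt{2A}),\label{est1}\\
\langle|x(t)-x(0)|^2\rangle\le Ct(2A+4d),\label{est2}\\
\begin{split}
\langle|\chi(x(t),t)&-\chi(x(0),0)|\rangle\le C\iint\rho|\partial_t\chi|\\
&+C(\sqrt A+\sqrt2)\Bigl(\iint\rho|\nabla\chi|^2\Bigr)^{1/2}.
\end{split}\label{est3}
\end{gather}
These bounds do not involve the heights of the barriers. We use them for two kinds of motion.

\textit{Rearrangement on a circle.} Two smooth positive densities on a circle of length $l$ are connected by linear interpolation of the monotone map between them. If this takes a time $t$, the action can be made at most $2l^2/t$.

\textit{Moving wells.} Let $g_\varepsilon$ be the Gaussian density of width $\varepsilon$, periodized on a torus, and let $\rho_t=\sum_ap(a)g_\varepsilon(x-c_a(t))$. Jensen's inequality gives
\begin{equation}
A\le\sum_ap(a)\int|\dot c_a|^2dt .
\label{wells}
\end{equation}
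Suppose that the centers stay a fixed distance apart. In inequality~(\ref{est3}), take for $\chi$ a bump that moves with $c_a$, equals one near $c_a$, and vanishes near the other centers. The right-hand side tends to zero as $\varepsilon\to0$. Hence, at any given time, the particle is still in its original well with probability tending to one.

\section{Feedback without Delay}

We first show that $\mathcal P_d(0)=\mathcal P_*$ for all $d\ge1$. Set $\alpha:=\sqrt{2/3}$, so that $\mathcal P_*=\alpha/3$. We define an estimate $m$ and its error $e$ by
\begin{equation}
dm=\alpha(dY-m\,dt),\quad m(0)=0,\quad e:=z-m .
\label{filter}
\end{equation}

For any admissible protocol, It\^o's formula and Eq.~(\ref{dual}) with $f=(e,0,\dots,0)$ give
\begin{equation}
\frac{d}{dt}\langle e^2\rangle=2\langle v_1e\rangle-2\alpha\langle e^2\rangle+\alpha^2 .
\end{equation}
We combine this with $v_1^2\ge\alpha v_1e-\alpha^2e^2/4$ and $\langle e(0)^2\rangle=1$, and obtain
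\begin{equation}
\Sigma\ge\frac12\int_0^{t_{\rm f}}\langle e^2\rangle dt-\frac{\alpha t_{\rm f}}3-\frac\alpha2 .
\end{equation}
The first term is at least $\langle I_{\rm c}\rangle$, because $\hat z$ minimizes the mean square error. Relations~(\ref{balance}) and (\ref{gibbs}) now give
\begin{equation}
\langle W_{\rm ext}\rangle\le\mathcal P_*t_{\rm f}+\alpha/2 .
\label{upper}
\end{equation}
Thus $\mathcal P_d(\tau)\le\mathcal P_*$ for all $d$ and $\tau$.

At $\tau=0$ this rate is attained by the Kalman trap $U=\alpha(z-m)^2/2$ of Ref.~\cite{Taghvaei}, with the other coordinates left in $U_*$. Indeed, $de=-2\alpha e\,dt+\sqrt2\,dB_1-\alpha\,dB'$. Hence $\langle e^2\rangle\to\alpha$, and the heat current tends to $\alpha-\alpha^3=\mathcal P_*$. The mean energy stays bounded, and $\langle m^2\rangle=O(t)$ at time $t$.

To close the cycle, we switch to a trap of unit stiffness centered at $m$ and drag it uniformly to the origin in a time $t_1=\sqrt t$. The linear equation for the mean lag shows that the dragging costs at most $\langle|me|+m^2\rangle/t_1=O(\sqrt t)$. This \textit{closing step} does not affect the power.

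\section{Delayed Feedback in Two or More Dimensions}

We now prove Theorem~1. In view of inequality~(\ref{upper}), it suffices to construct protocols with delay $\tau$ whose power approaches $\mathcal P_*$. We take $d=2$; any further coordinates stay in $U_*$.

\subsection{A Particle Coupled to a Register}

We begin with an auxiliary model. Fix a stiffness $K$, a time step $\Delta$, and a number of steps $N$. Put $\mu:=K\Delta/2$ and $\Phi(u):=Ku^2/2$. The coordinate $z$, initially standard Gaussian, is accompanied by an independent register $a=(w,r_1,\dots,r_N)$ with initial distribution
\begin{equation}
p(a)\propto e^{-E(a)},\qquad E(a):=\frac{w^2}2+\sum_{n=1}^N\frac{r_n^2}{2\Delta}.
\end{equation}
In the $n$th step, $z$ first diffuses for a time $\Delta$ in the potential $\Phi(z-w)$. The register is then updated by three successive assignments:
\begin{equation}
\begin{split}
r_n&\leftarrow r_n+\mu(z-w),\\
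w&\leftarrow w+r_n,\\
r_n&\leftarrow r_n+\mu(z-w)-\alpha\Delta z .
\end{split}
\label{update}
\end{equation}
For fixed $z$, each assignment is a bijection. None of them involves the record.

Let $z_n$, $w_n$, $m_n$, $e_n$, and $a_n$ be the values after step $n$, with $m$ defined by Eq.~(\ref{filter}). When the record arrives, the controller computes
\begin{equation}
s:=(m_N,-\alpha\Delta m_1,\dots,-\alpha\Delta m_N).
\end{equation}
We define the gain of the model as
\begin{equation}
\begin{split}
G:={}&\langle E(a_0)-E(a_N-s)\rangle\\
&+\sum_{n=1}^N\langle\Phi(z_n-w_{n-1})-\Phi(z_{n-1}-w_{n-1})\rangle .
\end{split}
\label{G}
\end{equation}
Section~IV~C will show that $G$ can be extracted as work. The first line comes from preparing and resetting the register, and the second from switching the trap on and off. We claim that
\begin{equation}
\lim_{\Delta\to0}\lim_{N\to\infty}\frac G{N\Delta}=\mathcal P_*-\frac4{9K+6\alpha}.
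\label{rate}
\end{equation}

To prove this, let $\xi_n:=z_n-w_{n-1}$, and let $\zeta_n$ be the initial value of $r_n$. The variable $\zeta_n$ has variance $\Delta$ and is independent of $(\xi_n,e_n)$. After the update~(\ref{update}),
\begin{align}
z_n-w_n&=(1-\mu)\xi_n-\zeta_n,\\
r_n+\alpha\Delta m_n&=(1-\mu)\zeta_n+\mu(2-\mu)\xi_n-\alpha\Delta e_n .
\label{defer}
\end{align}
Between updates, $\xi=z-w$ and $e$ obey
\begin{equation}
\begin{split}
d\xi&=-K\xi\,dt+\sqrt2\,dB_1,\\
de&=-(K\xi+\alpha e)dt+\sqrt2\,dB_1-\alpha\,dB'.
\end{split}
\end{equation}
Hence $(\xi_n,e_n)$ is a linear Gaussian recursion. Its transition matrix is $1+\Delta\mathsf A+O(\Delta^2)$ and its noise covariance is $\Delta\mathsf N+O(\Delta^2)$, where
\begin{equation}
\mathsf A=\begin{pmatrix}-3K/2&0\\-K&-\alpha\end{pmatrix},\qquad
\mathsf N=\begin{pmatrix}3&2\\2&2+\alpha^2\end{pmatrix}.
\end{equation}
The recursion is stable for small $\Delta$. As $\Delta\to0$, its stationary covariance tends to the solution $\mathsf S$ of $\mathsf A\mathsf S+\mathsf S\mathsf A^{\sf T}+\mathsf N=0$, which is
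\begin{equation}
\begin{gathered}
\langle\xi^2\rangle=\frac1K,\qquad\langle\xi e\rangle=\frac2{3K+2\alpha},\\
\langle e^2\rangle=\frac{1-K\langle\xi e\rangle}\alpha+\frac\alpha2 .
\end{gathered}
\label{cov}
\end{equation}
Up to boundary terms that are bounded in $N$, we have $G=\sum_nG_n$ with
\begin{equation}
G_n=\frac{\langle\zeta_n^2-(r_n+\alpha\Delta m_n)^2\rangle}{2\Delta}+\frac K2\langle\xi_n^2-(z_n-w_n)^2\rangle .
\end{equation}
To within $O(\Delta^2)$, the first term is $(\Delta/2)[K-\langle(K\xi_n-\alpha e_n)^2\rangle]$ and the second is $(\Delta/2)[K^2\langle\xi_n^2\rangle-K]$. Therefore
\begin{equation}
G_n/\Delta=\alpha K\langle\xi_ne_n\rangle-\alpha^2\langle e_n^2\rangle/2+O(\Delta).
\end{equation}
Substituting Eq.~(\ref{cov}) gives Eq.~(\ref{rate}).

For the closing step we note that, at fixed $K$ and $\Delta$,
\begin{equation}
\langle e_N^2\rangle=O(1),\qquad\langle m_N^2\rangle=O(N).
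\label{moments}
\end{equation}
The second estimate follows from $w_N=w_0+\sum_n(\zeta_n+\mu\xi_n)$ and the geometric decay of the correlations of $\xi_n$.

Equation~(\ref{defer}) explains why the delay is harmless. The entry $r_n$ becomes correlated with the estimation error $e_n=z_n-m_n$, so subtracting a multiple of $e_n$ narrows its distribution. The part proportional to $z_n$ must be subtracted at once, but it needs no measurement. The part proportional to $m_n$ needs the record, but it can be subtracted at any later time.

\subsection{A Finite Register}

We next make the register finite, keeping $K$, $\Delta$, and $N$ fixed. Each entry now takes values in $\kappa\mathbb Z/L\mathbb Z$, where $L/\kappa$ is an integer. In Eq.~(\ref{update}) we round $z$ to this grid, compute each increment from representatives in $[-L/2,L/2)$, round it to the grid, and add it modulo $L$. Each assignment still adds to one entry a function of the other variables. The update is therefore a permutation $\pi_{n,z}$ of the register states, which is periodic and piecewise constant in $z$.

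We round $s$ in the same way, evaluate $E$ on representatives, and keep $p\propto e^{-E}$. We replace the trap by $\Phi(u)=L^2\Phi_1(u/L)$, where $\Phi_1$ is a fixed smooth function of period one that equals $Ku^2/2$ for $|u|\le1/4$.

As $\kappa\to0$ and $L\to\infty$, the quantities $G$, $\langle e_N^2\rangle$, and $\langle m_N^2\rangle$ converge to their previous values. To see this, we drive both models with the same Brownian motions and couple the initial entries by their quantiles. Since $N$ is fixed, all variables converge in probability. Let $\|u\|$ be the distance from $u$ to $L\mathbb Z$. It is subadditive, and $|\Phi'(u)|\le C\|u\|$ and $|\Phi(u)|\le C\|u\|^2$ hold uniformly in $L$. Gronwall's inequality and induction on $n$ then bound all fourth moments uniformly. The averages in question, which grow at most quadratically, therefore converge.

\subsection{Realization in the Plane}

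We now realize the finite model with one particle at $x=(z,\eta)$. We number the register states by $a=0,\dots,M-1$, and represent the state $a$ by the horizontal \textit{lanes} $\eta\in a\delta+M\delta\mathbb Z$. Here $L/\delta$ is an integer. For a positive distribution $q$ on register states, let
\begin{equation}
\rho_q(z,\eta):=\frac1L\sum_aq(a)g_\varepsilon(\eta-a\delta)
\end{equation}
on the torus with periods $L$ and $M\delta$. We write $\rho_{\rm u}$ when $q$ is uniform.

All limits in Steps 1--5 are $\varepsilon\to0$ followed by $\delta\to0$, with the finite model fixed. A \textit{fast stage} is a protocol of Sec.~II~C with duration $\delta$ and action $O(\delta)$, uniformly in $\varepsilon$. If the distribution is dominated, the work and the displacement in a fast stage vanish in the limit, by inequalities~(\ref{est1}) and (\ref{est2}).

\textit{Step 1: Preparation.} We replace $U_*$ by the constant potential $\ln(LM\delta)$, which corresponds to the uniform density on the torus. The Gaussian initial distribution, reduced modulo the periods, is dominated by this density. Its $\eta$ marginal approaches the uniform one in total variation as $\delta\to0$. A rearrangement on the $\eta$ circle takes the uniform density to $\rho_p$ in a fast stage. In the limit, the particle occupies a lane $a_0$ that has distribution $p$ and is independent of $z$.

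We then switch the potential from $-\ln\rho_p$ to $-\ln\rho_{\rm u}$. The work $\ln(\rho_p/\rho_{\rm u})$ is uniformly bounded, and its average tends to $\langle\ln[Mp(a_0)]\rangle$.

Steps 2 and 3 are repeated for $n=1,\dots,N$.

\textit{Step 2: Diffusion.} For a time $\Delta$ we add $\Phi(z-\tilde w(\eta))$ to the potential. Here $\tilde w$ is smooth and periodic, and within a distance $\delta/4$ of lane $a$ it equals the entry $w$ of the state $a$. The prescribed density is the stationary one, proportional to $\rho_{\rm u}e^{-\Phi}$, for which $v=0$.

Let $\chi(\eta)$ be a smooth staircase that equals $j\delta$ for $|\eta-j\delta|\le\delta/4$, $j\in\mathbb Z$. By Eq.~(\ref{LZ}), its change tends to zero in mean square as $\varepsilon\to0$. Thus, at each time, the particle is in its original lane with probability tending to one. Since $\Phi'$ is bounded and Lipschitz, Gronwall's inequality shows that $z$ converges to the diffusion in $\Phi(z-w)$. The two switchings give one term of the sum in Eq.~(\ref{G}).

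\textit{Step 3: Update.} This consists of three fast stages. First, a rearrangement with period $\delta$ in $z$ condenses the lanes into wells of width $\varepsilon$ at the points of $\delta\mathbb Z^2$. Second, the wells in the column $z=j\delta$ are permuted by $\pi_{n,j\delta}$. We write this permutation as a product of exchanges of neighbors, and move each exchanged pair around an ellipse of horizontal semi-axis $\delta/4$. The centers never meet. Their speeds are bounded independently of $\delta$, so the action is $O(\delta)$ by inequality~(\ref{wells}). Third, the first stage is reversed.

By inequality~(\ref{est3}), the particle keeps its lane in the first and third stages and follows its well in the second. In the limit, Step 3 performs $a\mapsto\pi_{n,z}(a)$ with no work and no displacement.

\textit{Step 4: Waiting.} We hold the potential at $-\ln\rho_{\rm u}$ for a time $\tau$. The lane is preserved as in Step 2, and $z$ diffuses freely. Up to this point the protocol is predetermined.

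\textit{Step 5: Feedback.} The controller computes $m_1,\dots,m_N$ from the increments of $Y$ during the diffusion stages. It forms the rounded shift $s$ and sets $q(a):=p(a-s)$. It switches the potential to $-\ln\rho_q$, and then takes $\rho_q$ to the uniform density in a fast stage. The average work of the switching tends to $-\langle\ln[Mq(a_N)]\rangle$. Together with the last switching of Step 1, this extracts
\begin{equation}
\langle\ln q(a_N)-\ln p(a_0)\rangle=\langle E(a_0)-E(a_N-s)\rangle .
\end{equation}

\textit{Step 6: Closing the cycle.} We switch on a trap of unit stiffness centered at $(m_N,0)$ and perform the closing step of Sec.~III. The constant $\ln(LM\delta)$ cancels against that of Step 1.

For fixed $\varepsilon$ and $\delta$, this protocol is admissible with delay $\tau$. It remains to justify the use of domination and to combine the limits.

Whenever the prescribed density is switched, the old and new densities have a ratio bounded independently of $\varepsilon$ and $\delta$. There are finitely many switchings, so the actual distribution is dominated throughout Steps 1--4. In Step 5 we apply the estimates separately on each of the finitely many events that fix $s$. The distribution restricted to such an event is still dominated, and the subsequent thermal noise is independent of the event.

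We couple the particle to the finite model by using the same $z(0)$, and the same $B_1$ and $B'$ in the diffusion stages. The initial register states can be coupled to agree with probability tending to one. In the finite model, $z_n$ and $m_n$ have densities for $n\ge1$, so they almost surely avoid the discontinuities of the rounding. Induction on $n$ then shows that the register states agree with probability tending to one, and that $z$ converges in probability. The same agreement follows for $s$. All switching energies in Eq.~(\ref{G}) are bounded, so their total average tends to $G$.

The difference between the two versions of $z$ is at most $2N\Delta\sup|\Phi'|$ plus the displacements in the fast stages. Hence $z$ and $m_N$ also converge in mean square. The total displacement of $\eta$ tends to zero in mean square, by inequality~(\ref{est2}) and the staircase estimate of Step 2. By Eq.~(\ref{moments}), Step 6 therefore costs at most $\tau+O(\sqrt N)$ in the limit, where the implied constant depends only on $K$ and $\Delta$.

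For each $N$, we can thus choose $\kappa$ and $L$, then $\delta$, and then $\varepsilon$, such that
\begin{equation}
\begin{split}
\langle W_{\rm ext}\rangle&\ge G-\tau-O(\sqrt N),\\
t_{\rm f}&=N\Delta+\tau+O(\sqrt N),
\end{split}
\end{equation}
with $G$ the gain of Sec.~IV~A. We let $N\to\infty$, $\Delta\to0$, and $K\to\infty$, in this order. Equation~(\ref{rate}) gives $\mathcal P_d(\tau)\ge\mathcal P_*$, which proves Theorem~1.

\section{Delayed Feedback in One Dimension}

The exchange of wells in Step 3 has no counterpart on a line. In this section, we show that the resulting loss cannot be avoided, and we prove Theorem~2. Unless stated otherwise, $C$ denotes a numerical constant.

\subsection{Information Carried by Ordered Paths}

Consider a particle on the line under a predetermined admissible protocol on $[0,\tau]$, with integer $\tau$ and an initial distribution of finite variance. Let $S:=\int_0^\tau x\,dt$, and let $\Omega$ be the largest oscillation of $x$ on the intervals $[j,j+1]$. For any constants $S_0$ and $\theta>0$, the mutual information between the final position and the record satisfies
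\begin{equation}
\begin{split}
I(x(\tau):Y)\le{}&\ln\Bigl(2+\frac{\langle|S-S_0|\rangle}\theta\Bigr)+2\\
&+\frac\theta4\bigl(\theta+2\langle\Omega\rangle\bigr).
\end{split}
\label{chain}
\end{equation}

The proof starts from the inequality of Karlin and McGregor~\cite{KM}. Let $P$ be the transition kernel from time $t$ to a later time $t'$. If $x<x'$ and the interval $F$ lies to the left of the interval $F'$, then
\begin{equation}
P(x,F)P(x',F')\ge P(x,F')P(x',F).
\end{equation}
Indeed, two independent paths that end in reversed order must have met, and they can be exchanged at their first meeting. We integrate over $x\le u<x'$ with respect to the distribution of $x(t)$. This shows that $x(t)>u$ is at least as likely given $x(t')\in F'$ as given $x(t')\in F$. Thus the backward transition kernels have stochastically increasing versions.

Let $X(t):=x(\lceil nt\rceil/n)$ be the path sampled with mesh $1/n$. We generate it backward from $x(\tau)$, by applying the quantile functions of the backward kernels to a sequence $\omega$ of independent uniform variables. Then $\omega$ is independent of $x(\tau)$. For fixed $\omega$, the whole path $X$ is a nondecreasing function of $x(\tau)$.

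Let $\tilde Y:=\int X\,dt+B'$ and $\nu:=\lfloor(\int_0^\tau X\,dt-S_0)/\theta\rfloor$. The independence of $\omega$ and the chain rule give
\begin{equation}
I(x(\tau):\tilde Y)\le I(X:\tilde Y|\omega)\le H(\nu)+I(X:\tilde Y|\omega,\nu).
\end{equation}
The Shannon entropy of an integer variable obeys $H(\nu)\le\ln(1+\langle|\nu|\rangle)+2$.

For the last term, let $X'$ be a conditionally independent copy of $X$ given $(\omega,\nu)$. We compare the distribution of $\tilde Y$ given $X$ with the one produced by the conditional mean of $X$. The Cameron--Martin formula gives
\begin{equation}
I(X:\tilde Y|\omega,\nu)\le\frac14\Bigl\langle\int_0^\tau(X-X')^2dt\Bigr\rangle .
\end{equation}
The paths $X$ and $X'$ are ordered, and their integrals differ by at most $\theta$. Hence $\int|X-X'|dt\le\theta$. Every unit interval therefore contains a point where $|X-X'|\le\theta$. It follows that $\sup|X-X'|$ is at most $\theta$ plus the oscillations of the two paths, each of which has mean at most $\langle\Omega\rangle$. The last term is thus at most $\theta(\theta+2\langle\Omega\rangle)/4$.

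As $n\to\infty$, $\tilde Y\to Y$ uniformly and $\int_0^\tau X\,dt\to S$ in mean. The lower semicontinuity of mutual information gives inequality~(\ref{chain}).

\subsection{Upper Bound on the Power}

By monotonicity, we may replace $\tau$ by its integer part, which we assume to be at least 3. We may also take $t_{\rm f}=N\tau$, by holding $U_*$ at the end. Let $\mathcal Y_k$ be the record up to time $k\tau$.

Given $\mathcal Y_k$, the protocol on the block $[k\tau,(k+1)\tau]$ is predetermined, and the measurement noise on this block is independent of the path. We apply Eq.~(\ref{balance}) to each block, conditionally on $\mathcal Y_k$ and with the detector ignored. Let $\Sigma_k$ be the average dissipation of block $k$, and put $\Sigma_{-1}:=0$. Summing over the blocks and using inequality~(\ref{gibbs}), we find
\begin{equation}
\langle W_{\rm ext}\rangle\le\sum_{k=0}^{N-1}(J_k-\Sigma_k),
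\label{blocks}
\end{equation}
where $J_k:=I(x((k+1)\tau):\mathcal Y_{k+1}|\mathcal Y_k)$.

For $t$ and $t'$ in block $k$, Eq.~(\ref{sym}) gives
\begin{equation}
\langle|x(t)-x(t')|\rangle\le(\sqrt{\Sigma_k}+\sqrt2)\,|t-t'|^{1/2}.
\label{incr}
\end{equation}
The oscillation of a Brownian motion on a unit interval has a Gaussian tail. A union bound over the $\tau$ intervals and Eq.~(\ref{sym}) therefore give
\begin{equation}
\langle\Omega\rangle\le\sqrt{\Sigma_k}+C\sqrt{\ln\tau}.
\end{equation}
We choose $S_0:=\tau[Y(k\tau)-Y(k\tau-1)]$ for $k\ge1$, and $S_0:=0$ for $k=0$. This number is determined by $\mathcal Y_k$. Inequality~(\ref{incr}) on the preceding block gives $\langle|x(k\tau)-S_0/\tau|\rangle\le\sqrt{\Sigma_{k-1}}+3$. Hence
\begin{equation}
\langle|S-S_0|\rangle\le C\tau^{3/2}(1+\Sigma_k+\Sigma_{k-1})^{1/2}.
\end{equation}

We apply inequality~(\ref{chain}) conditionally on $\mathcal Y_k$, with the constant $\theta=1/(1+\langle\Omega\rangle)$. Averaging and using the concavity of the logarithm, we obtain
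\begin{equation}
J_k\le\frac32\ln\tau+\frac12\ln\ln\tau+\ln(1+\Sigma_k+\Sigma_{k-1})+C .
\end{equation}
Since $\ln(1+u)\le1+u/2$, the dissipation in inequality~(\ref{blocks}) absorbs the third term, up to a constant per block. This proves the upper bound in Eq.~(\ref{main2}).

The coefficient $3/2$ has a simple origin. Ordered paths can be told apart only if their areas differ appreciably. With bounded dissipation, the area swept in a time $\tau$ has a range of order $\tau^{3/2}$.

\subsection{A Szilard Engine with Ordered Compartments}

We now attain this coefficient. For large $\tau$, set
\begin{equation}
\ell:=\ln\tau,\quad n:=\lfloor\sqrt\tau/\ell\rfloor,\quad t_1:=n^2\ell,\quad M:=n^3 .
\end{equation}
Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For integers $0\le i<n^2$ and $0\le j<n$, we define
\begin{equation}
c_{ij}(t):=\sqrt\ell\,[\,j+\psi(t/\ell-i)\,],\qquad0\le t\le t_1 .
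\end{equation}
We extend these paths by $c_{ij}(0)\psi(1+t/t_1)$ on $[-t_1,0]$ and by $c_{ij}(t_1)\psi(2-t/t_1)$ on $[t_1,2t_1]$. They start and end at the origin. They are totally ordered, and we relabel them as $c_1\le\dots\le c_M$. They satisfy
\begin{equation}
\int\dot c_a^2\,dt\le C,\qquad\int_0^{t_1}(c_a-c_{a'})^2dt\ge\frac{\ell^2}C\quad(a\ne a').
\label{code}
\end{equation}
The first bound uses $c_a^2\le t_1$. For the second, two distinct paths differ by at least $\sqrt\ell\,\psi$ or $\sqrt\ell\,(1-\psi)$ during the rise of one of them.

We first compress the equilibrium Gaussian to width $\varepsilon$ in unit time. We then run $N$ of the following cycles, and finally reverse the compression.

\textit{Step 1: Splitting.} In unit time, we deform $g_\varepsilon$ into the equal mixture of $M$ wells at $a\delta$, $a=1,\dots,M$, by moving their centers apart. Here $\delta\le1/M$.

\textit{Step 2: Measurement.} We move the wells along $c_a(t)+a\delta$. They remain at least $\delta$ apart. We then hold them at $a\delta$ for a time $\tau$.

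\textit{Step 3: Feedback.} From the record of $[0,t_1]$, the controller finds the index $\hat a$ that maximizes $\int c_a\,dY-\frac12\int c_a^2\,dt$. It switches to the potential of the mixture with weights $q(\hat a)=1/2+1/(2M)$ and $q(a)=1/(2M)$ for $a\ne\hat a$.

\textit{Step 4: Merging.} We move all centers to the origin in unit time, and hold the single well for another unit of time.

We fix $\tau$ and $N$, and let $\varepsilon\to0$ and then $\delta\to0$. As in Sec.~IV~C, the distribution is dominated throughout, with a constant that depends on $M$ and $N$. The single well has spectral gap $\varepsilon^{-2}$. After Step 4, the ratio of the actual density to $g_\varepsilon$ therefore tends to one in $L^2(g_\varepsilon)$.

In Steps 1 and 2, $|v|$ is at most the largest speed of a center. By Eq.~(\ref{W}), $W$ is then bounded in mean square under the prescribed distribution, uniformly in $\varepsilon$. The Cauchy--Schwarz inequality gives $\langle W\rangle=A+o(1)$ under the actual distribution, and $A\le C$ by inequalities~(\ref{wells}) and (\ref{code}). The same argument bounds the costs of the initial compression and the final expansion, where $v$ is Gaussian with bounded variance. Step 4 has action $O(M^2\delta^2)$, so its work vanishes in the limit.

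In the limit, the particle follows a path $c_a$ with $a$ uniformly distributed. By inequality~(\ref{code}) and a union bound, the probability of $\hat a\ne a$ is $p_{\rm e}\le Me^{-\ell^2/C}$. Step 3 extracts
\begin{equation}
\langle\ln[Mq(a)]\rangle\ge(1-p_{\rm e})\ln M-\ln2 .
\end{equation}
Since $M\le\tau^{3/2}$, the product $p_{\rm e}\ln M$ is bounded. Each cycle therefore yields at least
\begin{equation}
\ln M-C\ge\frac32\ln\tau-3\ln\ln\tau-C'
\end{equation}
in a time $\tau+3t_1+3=\tau[1+O(1/\ln\tau)]$. Letting $N\to\infty$ gives the lower bound in Eq.~(\ref{main2}), and completes the proof of Theorem~2.

\section{Conclusions}

We have studied the cost of delay for the continuously measured overdamped particle of Ref.~\cite{SU}, with the power optimized over all admissible potentials.

In Sec.~IV, we showed that a single unmeasured coordinate restores the full zero-delay power. In the optimal protocols, the particle undergoes a long predetermined process, and the record is used once at the end. No bound on the power that holds for all potentials and all dimensions can therefore decrease below $\mathcal P_*$ because of a delay.

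In Sec.~V, we showed that a particle on a line yields, to leading order, only $(3/2)k_{\rm B}T\ln\bar\tau$ per delay time. The loss that is usually attributed to the aging of information is unavoidable in this case, because diffusion paths on a line are ordered.

These results are limits of principle. The constructions use very narrow wells, and the number of lanes grows at least exponentially with the length of the operation. We have not determined the optimum under a fixed bound on the curvature, the value of $\mathcal P_1(\tau)$ at intermediate delays, or the cost of delay when all $d\ge2$ coordinates are measured.

\appendix

\section{Derivation of the Entropy Balance}

We follow F\"ollmer's approach to time reversal~\cite{Follmer}, and use the following theorem~\cite{Follmer,Leonard}. Suppose that a path distribution has finite relative entropy with respect to Brownian motion of variance $\sigma^2$ per unit time with the same initial data. Then the path is such a Brownian motion plus an adapted drift $u$, and the relative entropy equals $\int\langle|u|^2\rangle dt/2\sigma^2$. The initial data may include additional random variables.

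Let $\mathcal H$ be the relative entropy of $(x,Y)$ with respect to the following reference measure: $x/\sqrt2$ and $Y$ are independent Brownian motions, and $x(0)$ is distributed according to Lebesgue measure. The $x$ part of this measure is invariant under time reversal. Girsanov's theorem gives
\begin{equation}
\mathcal H=-h(x(0))+\int\Bigl\langle\frac{|b|^2}4+\frac{z^2}2\Bigr\rangle dt<\infty .
\end{equation}

We can also decompose $\mathcal H$ by conditioning first on the whole record and then on $x(t_{\rm f})$. In its own filtration, $Y$ has drift $\hat z$. The entropy $h(x(t_{\rm f})|Y)$ is bounded above because the variance is finite, so all terms of the decomposition are finite. The theorem, applied in reversed time, gives $dx=\bar b\,dt+\sqrt2\,d\bar B$ and
\begin{equation}
\mathcal H=-h(x(t_{\rm f})|Y)+\int\Bigl\langle\frac{|\bar b|^2}4+\frac{\hat z^2}2\Bigr\rangle dt .
\end{equation}
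With $v:=(b+\bar b)/2$, Eq.~(\ref{sym}) follows. Equating the two expressions for $\mathcal H$ gives
\begin{equation}
\Sigma-\int\langle b\cdot v\rangle dt=\langle I_{\rm c}\rangle+h(x(t_{\rm f})|Y)-h(x(0)).
\label{A3}
\end{equation}

Next, let $f(x)$ be smooth with compact support. On an interval $[t,t']$, the backward and forward It\^o integrals of $f\cdot dx$ differ by $2\int\nabla\cdot f\,dt$. We multiply this identity by a bounded function of the record up to time $t$ and take the average. Both martingale terms drop out, since this function is known at the start of the interval in either direction of time.

By a monotone class argument, $f\cdot(v-b)-\nabla\cdot f$ has zero conditional mean given the record up to $t$, for almost every $t$. This holds simultaneously for a countable $C^1$-dense set of fields. By cutoff and approximation, it holds for all $C^1$ fields with bounded derivative, and hence also for fields chosen according to the record. This proves Eq.~(\ref{dual}).

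The choice $f=b$ gives $-\int\langle b\cdot v\rangle dt=\langle Q\rangle$, so Eq.~(\ref{A3}) becomes Eq.~(\ref{balance}). For a predetermined protocol, the same proof applies with $Y$ omitted.

\end{document}
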